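\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Os}{\mathcal{O}_{*}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{\large\sc Antithetic Multilevel Sample Average Approximation for Degenerate Diffusions: Bias, Variance and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Sample Average Approximation (SAA) when the scenario is the terminal value of a multidimensional diffusion, simulated by the Milstein scheme without L\'evy areas. The coefficients have bounded, $\gamma$-H\"older derivatives, $0<\gamma\le1$, and the Milstein coefficients satisfy a matching continuity condition. The noise may be arbitrarily degenerate. Using an entropy argument, we prove that the terminal law converges in quadratic Wasserstein distance with every order below $(1+\gamma)/2$. No higher exponent holds uniformly over this class. We deduce that the antithetic multilevel corrections of Giles and Szpruch have variance of every order below $1+\gamma/2$ whenever the cost is a difference of Lipschitz semiconvex functions of the scenario. This covers the Conditional Value-at-Risk (CVaR) of option portfolios and needs no assumption on the probability of the kinks. If the cost is also Lipschitz in a decision from a compact subset of $\R^d$, multilevel SAA reaches root-mean-squared error $\epsilon$, uniformly over decisions, at sampling cost $\mathcal O(d\epsilon^{-2})$.
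\end{abstract}

\section{Introduction}
Sample Average Approximation (SAA) replaces the expectation in the problem
\begin{equation}\label{eq:problem}
\mathfrak p^*:=\min_{x\in\X}\big\{F(x):=\E[f(x,\zeta)]\big\},\qquad \X\subset\R^d \text{ compact},
\end{equation}
by an average over simulated scenarios. In financial applications the scenario is often the terminal value $\zeta=X_1$ of a stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sum_{i=1}^qV_i(X_t)\,dW^i_t,\qquad X_0=y_0\in\R^s,
\end{equation}
and one can only sample an approximation $\zeta_h$ with step size $h$, at a cost proportional to $1/h$. Sinha and Chakrabarty \cite{SC} analysed SAA with such biased samples and combined it with Multilevel Monte Carlo (MLMC) \cite{Giles}. They assume a bias of order $h^\alpha$ and level corrections with second moment of order $h^\beta$, both uniformly in $x$. If $\alpha\ge1/2$ and $\beta>1$, MLMC-SAA attains the $\epsilon^{-2}$ cost of unbiased sampling. For Conditional Value-at-Risk (CVaR), their general bounds for the bias and the variance pass through the strong error of the scheme. With several non-commuting noises, however, a scheme that uses only the Brownian increments has strong order at most $1/2$ in general \cite{CC}. That route then gives only $\alpha=1/2$ and $\beta=1$.

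The usual remedy for a single expectation is the antithetic estimator of Giles and Szpruch \cite{GS}, built on the Milstein scheme with the L\'evy areas omitted. For $C^2$ coefficients and piecewise smooth payoffs it attains every $\beta<3/2$, provided that $\zeta$ lies within distance $\delta$ of the kinks with probability $\mathcal O(\delta)$ \cite[Assumption 5.1, Theorem 5.2]{GS}. Optimization works against this hypothesis. A risk minimizer looks for portfolios whose loss is concentrated, and a perfect hedge puts the whole law on the kink of the CVaR cost. Moreover, a state vector that includes trading gains need not have a density.

The known bounds on the bias meet the same difficulty. Weak order one is classical for smooth costs \cite{TT}. For nonsmooth costs, weak orders above $1/2$ are known under H\"ormander's condition \cite{BT} or Kusuoka's finite generation condition on Lie brackets \cite{Kus}. Wasserstein bounds of order one, up to a logarithm, are known under ellipticity or bracket conditions \cite{AJK,CMT,Davie1,Davie2}. Without such conditions, Davie \cite{Davie2} and Flint and Lyons \cite{FL} improve on order $1/2$ for modified schemes that sample a substitute for the areas. The pathwise order in \cite{FL} is almost $1-2/r$ for vector fields with $r$ derivatives. We treat the unmodified scheme, need only $1+\gamma$ derivatives, and assume no nondegeneracy. The contributions are as follows.
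\begin{itemize}
\item[\textbf{(1)}] In section \ref{sec:bias} we prove, for $C^{1,\gamma}$ coefficients (Assumption \ref{as:sde}), that the Milstein scheme without areas satisfies $\mathcal W_2(\zeta_h,\zeta)\le Ch^{(1+\gamma)/2-\eta}$ for every $\eta>0$. For bounded $V_i$, the loss $h^{-\eta}$ is a single logarithm. Up to this loss, the terminal law is thus as accurate as the strong error bound for the scheme with exact areas.
\item[\textbf{(2)}] In section \ref{sec:rmse} we show that the antithetic corrections then attain every $\beta<1+\gamma/2$, for all costs that are differences of Lipschitz semiconvex functions of the scenario (Assumption \ref{as:cost}). For such costs, the case $\gamma=1$ is the theorem of Giles and Szpruch without their hypothesis on the kinks. The inequality $\beta>1$ persists for every $\gamma>0$.
\item[\textbf{(3)}] Under the same two assumptions, we prove that antithetic MLMC-SAA delivers the optimal value, a near-optimal decision and the optimality gap with root-mean-squared error (RMSE) $\epsilon$ at sampling cost $\mathcal O(d\epsilon^{-2})$.
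\end{itemize}

Several ingredients have precedents. Rotations of the noise appear in \cite{CMT}. The conditional mean of a Brownian increment given the current state is central in \cite{AJK}, where it is bounded through ellipticity. We bound it through increments of entropy, as is done for random walks in \cite{BDKY}. Our energy estimate is a discrete relative of Evans' adjoint method \cite{Evans}, and entropy has been used for vanishing viscosity rates in \cite{CD}. The new step is an identity that bounds the local effect of the areas by the \emph{product} of an entropy term and an energy term.

Section \ref{sec:prelim} collects the assumptions and standard tools. Section \ref{sec:examples} illustrates the role of optimization and the sharpness of the exponents.

\section{Assumptions and Preliminaries}\label{sec:prelim}
Write $\Gamma_{ij}=(DV_j)V_i$, and let $B_{ij}=\Gamma_{ij}-\Gamma_{ji}$ be the Lie bracket of $V_i$ and $V_j$. The indices $\mu,\nu$ range over the pairs $i<j$.

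\begin{assumption}\label{as:sde}
There are $\gamma\in(0,1]$ and $K\ge|y_0|$ such that each $\phi\in\{b,V_1,\dots,V_q\}$ is continuously differentiable and, for all $y,y'$,
\begin{gather*}
|\phi(0)|\le K,\qquad |D\phi(y)|\le K,\qquad |D\phi(y)-D\phi(y')|\le K|y-y'|^\gamma,\\
|\Gamma_{ij}(y)-\Gamma_{ij}(y')|\le K\big(|y-y'|^\gamma+|y-y'|\big).
\end{gather*}
\end{assumption}
If the $V_i$ are all bounded or all affine, the second line follows from the first after enlarging $K$. Assumption 4.1 of \cite{GS} implies the case $\gamma=1$.

\begin{assumption}\label{as:cost}
The set $\X$ has diameter at most $\mathcal D$, and $|f(x,y)-f(x',y)|\le L_f|x-x'|$. For each $x$ we can write $f(x,\cdot)=\varphi_1-\varphi_2$, where $\varphi_j$ is $L_f$-Lipschitz and $\varphi_j+\frac{L_f}2|\cdot|^2$ is convex.
\end{assumption}
For example, consider the cost that represents the CVaR of a portfolio \cite{RU},
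\[
f((x,t),y)=t+\frac1{1-\theta}\Big(\pi_0(y)+\sum_jx_j\pi_j(y)-t\Big)_+ ,
\]
where each payoff $\pi_j$ is Lipschitz and is convex, concave or has a Lipschitz gradient. It satisfies Assumption \ref{as:cost}, because $(\varphi_1-\varphi_2)_+=\max(\varphi_1,\varphi_2)-\varphi_2$.

Throughout, $h=1/n$ and
\[
\rho:=h^{(1+\gamma)/2},\qquad\text{so that}\qquad h\le\rho\le\sqrt h .
\]
Constants $C,c>0$ may depend on $K,\gamma,s,q$, on the exponents $\eta,r$ where these occur, and in section \ref{sec:rmse} on $L_f$ and $\mathcal D$. They do not depend on $h$ or $d$. We write $U=\Os(\varepsilon)$ if $\norm U_r:=(\E|U|^r)^{1/r}\le C\varepsilon$ for every finite $r$.

\subsection{The Milstein scheme}
For $z\in\R^q$ and $a=(a^\mu)$, define
\[
M_h(y,z,a)=y+hb(y)+\sqrt h\sum_iV_i(y)z^i+\frac h2\sum_{i,j}\Gamma_{ij}(y)(z^iz^j-\delta_{ij})+h\sum_\mu B_\mu(y)a^\mu .
\]
Let $\sqrt hZ_k$ be the Brownian increment and $hA_k$ the vector of L\'evy areas on the $k$-th step. The full Milstein scheme iterates $M_h(\cdot,Z_k,A_k)$. The scheme that we study iterates $M_h(\cdot,Z_k,0)$ from $y_0$, and $\zeta_h$ denotes its value after $n$ steps.

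The antithetic triple of \cite{GS} consists of $\zeta^c=\zeta_h$, $\zeta^f=\zeta_{h/2}$ and $\zeta^a$. The last is computed like $\zeta^f$, with the two Brownian increments inside each coarse step exchanged. Thus $\zeta^a$ and $\zeta^f$ have the same law.

\begin{definition}
Let $(Z_k,a_k)$ be $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$, with $Z_k$ standard Gaussian, $\E a_k=0$ and $a_k=\Os(1)$. An adapted sequence with $U_0=y_0$ \emph{follows $(Z,a)$ with defect $\varepsilon$} if
\[
U_k=M_h(U_{k-1},Z_k,a_k)+\Os(h\varepsilon)+R_k,\qquad 1\le k\le n,
\]
where the $R_k=\Os(\sqrt h\,\varepsilon)$ are martingale differences.
\end{definition}

\begin{lemma}\label{lem:stab}
Let Assumption \ref{as:sde} hold and $\rho\le\varepsilon\le1$. If $U$ and $U'$ follow $(Z,a)$ with defect $\varepsilon$, then $U_k=\Os(1)$ and $U_k-U_k'=\Os(\varepsilon)$.
\end{lemma}

\begin{lemma}\label{lem:strong}
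Under Assumption \ref{as:sde}, the sequence $(X_{kh})$ follows $(Z,A)$ with defect $\rho$. Moreover,
\[
\zeta^f-\zeta^c=\Os(\sqrt h),\qquad \zeta^a-\zeta^c=\Os(\sqrt h),\qquad \tfrac12(\zeta^f+\zeta^a)-\zeta^c=\Os(\rho).
\]
\end{lemma}
For $\gamma=1$ these estimates are known; see \cite[Lemma 4.6, Theorem 4.10]{GS}. The proofs for general $\gamma$ are in Appendix \ref{app}.

\subsection{Optimal transport and empirical processes}
We write $\mathcal W_2$ for the quadratic Wasserstein distance between laws. The next lemma is the Benamou--Brenier bound \cite[Theorem 8.3.1]{AGS}, with the velocity field supplied by the Riesz representation theorem.

\begin{lemma}\label{lem:BB}
Let $(P_\tau)_{0\le\tau\le1}$ be a weakly continuous curve of laws on $\R^s$ with finite second moments. Suppose that for each $\varphi\in C_c^\infty$ the map $\tau\mapsto\int\varphi\,dP_\tau$ is $C^1$ on $(0,1)$, with derivative bounded in modulus by $v(\tau)\norm{\nabla\varphi}_{L^2(P_\tau)}$. Then $\mathcal W_2(P_0,P_1)\le\int_0^1v(\tau)\,d\tau$.
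\end{lemma}

Let $\E_N$ denote the average over $N$ i.i.d.\ samples. We use the standard maximal inequalities that follow from Bernstein's inequality, and from symmetrization and Dudley's bound \cite[Sections 2.2, 2.3, 2.14]{VW}.

\begin{lemma}\label{lem:emp}
For a separable class $\mathfrak F$ of functions, put $\mathcal E=\norm{\sup_{\phi\in\mathfrak F}|\E_N\phi-\E\phi|}_2$. The following hold with a universal constant $C$.

(a) If $\mathfrak F$ has $Q$ elements, each with $|\phi|\le t$ and $\E\phi^2\le v$, then
\[
\mathcal E\le C\big(\sqrt{v\log(2Q)/N}+t\log(2Q)/N\big).
\]

(b) If $\mathfrak F$ has envelope $\Psi$ and is covered by $Q(v)$ balls of radius $v$ in the supremum norm, then
\[
\mathcal E\le\frac C{\sqrt N}\Big\lVert\int_0^{(\E_N\Psi^2)^{1/2}}\sqrt{\log(2Q(v))}\,dv\Big\rVert_2 .
\]
\end{lemma}
We also recall that $\X$ has a $v$-net with at most $(1+2\mathcal D/v)^d$ points.

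\section{Uniform Convergence of the Bias}\label{sec:bias}

\begin{theorem}[Wasserstein convergence]\label{thm:W}
Suppose Assumption \ref{as:sde} holds. Then, for every $\eta>0$,
\[
\mathcal W_2(\zeta_h,\zeta)\le Ch^{(1+\gamma)/2-\eta}.
\]
If in addition $|V_i|\le K$ for all $i$, then $\mathcal W_2(\zeta_h,\zeta)\le Ch^{(1+\gamma)/2}\log(e/h)$.
\end{theorem}

These bounds, multiplied by $L_f$, control the bias of every cost that is $L_f$-Lipschitz in the scenario. We put $\Lambda=h^{-\eta}$ in the first case and $\Lambda=\log(e/h)$ in the second, and prove the bound $C\rho\Lambda$. Since second moments are bounded, we may assume that $h$ is small.

The plan is to switch the areas on gradually. At each step, their effect is bounded by a product of two factors. The first measures how much the state remembers about the last noise, and its squares sum to at most $C\Lambda^2$ (Lemma \ref{lem:ent}). The second is the next fluctuation of the gradient of the expected cost, and its squares have a bounded sum (Lemma \ref{lem:energy}).

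\subsection{An interpolating chain}
Convolve $b$, $V_i$ and $\Gamma_{ij}$ with a smooth, even, compactly supported probability density, rescaled to width $\sqrt h$. This changes $b$ and $V_i$ by at most $C\rho$, and it changes $DV_i$ and $\Gamma_{ij}$ by at most $C\rho/\sqrt h$. \emph{For the rest of this section, $b,V_i,\Gamma_{ij},B_{ij}$ denote the convolved functions}, and $\tilde M_h$ is the map built from them. With $\wt y:=1+\sum_i|V_i(y)|$, Assumption \ref{as:sde} gives
\begin{equation}\label{eq:moll}
\begin{gathered}
|Db|+|DV_i|\le C,\qquad |D^2b|+|D^2V_i|+|D\Gamma_{ij}|\le\frac{C\rho}h,\qquad |D^2\Gamma_{ij}|\le\frac{C\rho}{h^{3/2}},\\
|\Gamma_{ij}(y)|\le C\wt y,\qquad |\Gamma_{ij}-(DV_j)V_i|(y)\le\frac{C\rho}{\sqrt h}\wt y .
\end{gathered}
\end{equation}

The joint law of $(Z,A)$ has the classical Fourier representation \cite{Wik}
\[
A^{ij}=\frac1{2\pi}\sum_{l\ge1}\frac1l\Big(\xi_l^i(\chi_l^j+\sqrt2Z^j)-\xi_l^j(\chi_l^i+\sqrt2Z^i)\Big),
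\]
where $Z,\xi_l,\chi_l$ are independent standard Gaussian vectors. We need two consequences.
\begin{itemize}
\item Given $(Z,\chi)$, the vector $A$ is centred Gaussian. Its covariance $\Sigma$ is bounded by $C\sum_ll^{-2}(|\chi_l|^2+|Z|^2)$, and so has a finite exponential moment.
\item $A$ is affine in $Z$, and $\partial_ZA$ is a centred Gaussian function of $\xi$ alone.
\end{itemize}

Let $G=(G^\mu)$ and $G'\in\R^s$ be further independent standard Gaussian vectors, and put $g=(Z,\xi,\chi,G)$. For $\tau\in[0,1]$, set
\[
\kappa=\sqrt{\tau(1-\tau)},\qquad a=\sqrt\tau A+\kappa G,\qquad \Phi(y)=\tilde M_h(y,Z,a)+\rho\sqrt h\,G'.
\]
Define $Y_0=y_0$ and $Y_k=\Phi_k(Y_{k-1})$ using independent copies $(g_k,G_k')$, and let $P_\tau$ be the law of $Y_n$. The chain follows $(Z,a)$ with defect $\rho$. By Lemmas \ref{lem:stab} and \ref{lem:strong}, we have $Y_k=\Os(1)$ and
\begin{equation}\label{eq:ends}
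\mathcal W_2(P_0,\zeta_h)+\mathcal W_2(P_1,\zeta)\le C\rho .
\end{equation}

Now fix $\tau\in(0,1)$. All constants below are independent of $\tau$. Derivatives in $Z$ are taken at fixed $(\xi,\chi,G,G')$, so they also act on $a$. Let $S=1+|Z|^2+|a|+|\partial_Za|$, which is $\Os(1)$. The Jacobian $J=D_y\Phi$ does not depend on $G'$. By \eqref{eq:moll}, uniformly in $y$,
\begin{equation}\label{eq:J}
\begin{gathered}
J=I+hDb+J_0,\qquad \E J_0=0,\\
|J_0|+|\partial_ZJ|+|\partial_GJ|\le C\sqrt h\,S,\qquad |D_yJ|\le CS .
\end{gathered}
\end{equation}
We also record that, with all coefficients evaluated at $y$,
\begin{equation}\label{eq:dZ}
\partial_{Z^j}\Phi=\sqrt hV_j+\frac h2\sum_l(\Gamma_{jl}+\Gamma_{lj})Z^l+h\sum_\mu B_\mu\,\partial_{Z^j}a^\mu,\qquad \partial_{G^\mu}\Phi=\kappa hB_\mu .
\end{equation}

\subsection{The entropy estimate}
Call a real function $m(g)$ a \emph{weight} if $\E e^{c|m|}\le2$ for some constant $c>0$. For a weight, put
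\[
\bar m_k=\E[m(g_k)\mid Y_k]-\E m .
\]

\begin{lemma}\label{lem:ent}
Every weight satisfies $\sum_{k=1}^n\E[\wt{Y_k}^4\bar m_k^2]\le C\Lambda^2$.
\end{lemma}
\begin{proof}
Let $\Ent$ denote differential entropy, and let $\mathcal K_k$ be the relative entropy of the law of $g_k$ given $Y_k$ with respect to the law of $g_k$. Its mean is the mutual information,
\[
\E\mathcal K_k=\Ent(Y_k)-\Ent(Y_k\mid g_k).
\]
Bounded second moments give $\Ent(Y_k)\le C$. Adding an independent vector does not decrease entropy, so for every value $g$,
\begin{equation}\label{eq:floor}
\Ent(Y_k\mid g_k=g)\ge\Ent(\rho\sqrt h\,G')\ge-C\log(e/h).
\end{equation}

Let $k\ge2$ and $\mathcal G=\{S\le h^{-1/4}\}$, so that $\Prob(\mathcal G^c)\le Ch^2$. For $g\in\mathcal G$ we have $\sup_y|J-I|\le1/2$, and hence $\tilde M_h(\cdot,Z,a)$ is a diffeomorphism. Discarding $G'_k$ and changing variables, we get
\[
\Ent(Y_k\mid g_k=g)\ge\Ent(Y_{k-1})+\E\log\det J(Y_{k-1},g),\qquad g\in\mathcal G .
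\]
On $\mathcal G$ we have $\log\det J\ge\operatorname{tr}J_0-ChS^2$. Also $|\E[J_0\mathbf 1_{\mathcal G}]|=|\E[J_0\mathbf 1_{\mathcal G^c}]|\le Ch$. Using \eqref{eq:floor} on $\mathcal G^c$ and averaging over $g$, we obtain $\Ent(Y_k\mid g_k)\ge\Ent(Y_{k-1})-Ch$. The sum of the mutual informations now telescopes:
\begin{equation}\label{eq:info}
\sum_{k=1}^n\E\mathcal K_k\le\Ent(Y_n)-\Ent(Y_1\mid g_1)+C\le C\log(e/h).
\end{equation}

For $|t|\le c$ we have $\log\E e^{t(m-\E m)}\le Ct^2$. The variational formula for relative entropy therefore gives $t\bar m_k\le\mathcal K_k+Ct^2$. Optimizing in $t$ yields $\min(|\bar m_k|,\bar m_k^2)\le C\mathcal K_k$. So for $T\ge1$,
\[
\E\bar m_k^2\le CT\,\E\mathcal K_k+\E\big[\bar m_k^2\mathbf 1_{|\bar m_k|>T}\big].
\]
By Jensen's inequality, $\bar m_k$ has a bounded exponential moment. The last term is thus at most $h$ for $T=C\log(e/h)$, and \eqref{eq:info} gives $\sum_k\E\bar m_k^2\le C\log^2(e/h)$.

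This proves the lemma for bounded $V_i$. In general, the events $\{\wt{Y_k}^4\le h^{-\eta}\}$ contribute at most $Ch^{-\eta}\log^2(e/h)\le C\Lambda^2$ in total. Their complements contribute at most $Ch$ each, because $\wt{Y_k}$ and $\bar m_k$ are $\Os(1)$.
\end{proof}

\subsection{The energy estimate}
Fix $\varphi\in C_c^\infty(\R^s)$. Let $u_n=\varphi$ and $u_k(y)=\E u_{k+1}(\Phi(y))$. Each $u_k$ is smooth with bounded derivatives, which justifies the differentiations and integrations by parts below. For $k<n$ and fixed $y$, put
\[
p=\nabla u_{k+1}(\Phi(y)),\qquad \sigma_k(y)^2=\E|p-\E p|^2,\qquad e_k(y)^2=\sigma_k(y)^2+h\,\E|p|^2 .
\]

\begin{lemma}\label{lem:energy}
We have $\sqrt h\,|\nabla u_k|\le Ce_k$ and $\sum_{k<n}\E\,e_k(Y_k)^2\le C\,\E|\nabla\varphi(Y_n)|^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:J}, $\nabla u_k=\E[J^\T p]=(I+hDb)^\T\E p+\E[J_0^\T(p-\E p)]$. Hence
\[
|\nabla u_k|\le(1+Ch)|\E p|+C\sqrt h\,\sigma_k,
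\]
which gives the first claim. For small $h$, Young's inequality then gives
\[
|\nabla u_k|^2\le(1+Ch)|\E p|^2+\tfrac12\sigma_k^2\le(1+Ch)\E|p|^2-\tfrac12\sigma_k^2 .
\]
So $E_k=\E|\nabla u_k(Y_k)|^2$ satisfies $E_k+\frac12\E\sigma_k(Y_k)^2\le(1+Ch)E_{k+1}$. It follows that $E_k\le CE_n$, and summing over $k$ finishes the proof.
\end{proof}

The same quantity controls the Hessian, with a different scale for each kind of direction.

\begin{lemma}\label{lem:hess}
For $k<n$, the matrix $H=\nabla^2u_k(y)$ satisfies
\[
\sqrt h\,|HV_i(y)|+h\,|HB_\mu(y)|+\rho\sqrt h\,|H|\le C\kappa^{-1}\wt y\,e_k(y).
\]
\end{lemma}
\begin{proof}
Let $v$ be $\sqrt hV_i(y)$, or $hB_\mu(y)$, or a vector of length $\rho\sqrt h$. We claim that $Jv=\mathcal T\Phi$ for an operator
\[
\mathcal T=c_0\cdot\partial_Z+c_1\cdot\partial_G+c_2\cdot\partial_{G'},\qquad |c_0|+|c_1|+|c_2|\le C\kappa^{-1}\wt yS,
\]
where $c_0$ is deterministic, $c_1$ does not depend on $(G,G')$, and $c_2$ does not depend on $G'$. Since $\partial_{G'}\Phi=\rho\sqrt h\,I$, any remainder of size $\mathcal O(\rho\sqrt h\wt yS)$ that does not depend on $G'$ can be absorbed into $c_2$.

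If $|v|=\rho\sqrt h$, all of $Jv$ is such a remainder. If $v=hB_\mu$, then $Jv=\kappa^{-1}\partial_{G^\mu}\Phi+(J-I)v$, and $|(J-I)v|\le Ch^{3/2}\wt yS$. If $v=\sqrt hV_i$, then \eqref{eq:moll} gives $Jv=\sqrt hV_i+h\sum_l\Gamma_{il}Z^l+\mathcal O(\rho\sqrt h\wt yS)$. By \eqref{eq:dZ}, this means
\[
Jv=\partial_{Z^i}\Phi+\frac h2\sum_lB_{il}Z^l-h\sum_\mu B_\mu\,\partial_{Z^i}a^\mu+\mathcal O(\rho\sqrt h\wt yS).
\]
The two sums are a combination of the $\partial_{G^\mu}\Phi$, with coefficients $\mathcal O(S/\kappa)$ that depend only on $(Z,\xi)$. This proves the claim.

Differentiating $\nabla u_k=\E[J^\T p]$ along $v$ now gives
\[
Hv=\E[(\partial_vJ)^\T p]+\E[J^\T\,\mathcal T(p-\E p)] .
\]
Since $|v|\le C\sqrt h\wt y$, the first term is at most $C\wt ye_k$ by \eqref{eq:J}. By Gaussian integration by parts, the second equals
\[
\E\Big[\big((c_0\cdot Z+c_1\cdot G+c_2\cdot G')J-\mathcal TJ\big)^\T(p-\E p)\Big].
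\]
By \eqref{eq:J} and the Cauchy--Schwarz inequality, this is at most $C\kappa^{-1}\wt y\sigma_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:W}}
The chain rule and the Markov property give
\[
\frac d{d\tau}\E\varphi(Y_n)=\sum_{k=1}^nT_k,\qquad T_k=h\sum_\mu\E\big[\nabla u_k(Y_k)\cdot B_\mu(Y_{k-1})\,\dot a_k^\mu\big],
\]
where $\dot a=A/(2\sqrt\tau)+(1-2\tau)G/(2\kappa)$. The last term satisfies $|T_n|\le C\kappa^{-1}h\norm{\nabla\varphi(Y_n)}_2$.

Fix $1\le k<n$, write $H=\nabla^2u_k(Y_k)$, and omit the index $k$ on the noise. Integrating by parts in $A$ given $(Z,\chi)$, and in $G$, we obtain
\begin{equation}\label{eq:Tk}
T_k=\frac{h^2}2\sum_{\mu,\nu}\E\Big[\big(\Sigma_{\mu\nu}+(1-2\tau)\delta_{\mu\nu}\big)B_\mu(Y_{k-1})^\T HB_\nu(Y_{k-1})\Big].
\end{equation}
Let $\iota_k=\sum_m\norm{\wt{Y_k}^2\bar m_k}_2$. Here $m$ runs over the weights $Z^i$, $\Sigma_{\mu\nu}$ and the finitely many weights $m^\mu$ of Step 2. Call a number \emph{negligible} if its modulus is at most
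\[
C\kappa^{-1}\rho\,\norm{e_k(Y_k)}_2\,(\sqrt h+\iota_k).
\]
We show that $T_k$ is negligible. From now on, coefficients written without an argument are evaluated at $Y_k$.

\medskip\noindent\textbf{Step 1 (Removing the random covariance).}
We have $Y_k-Y_{k-1}=\sqrt h\sum_lV_l(Y_{k-1})Z^l+\Os(h)$. Taylor's formula and \eqref{eq:moll} give
\begin{equation}\label{eq:shift}
\begin{aligned}
B_\mu&=B_\mu(Y_{k-1})+\Os(\rho/\sqrt h),\\
V_j&=V_j(Y_{k-1})+\sqrt h\sum_l\Gamma_{lj}(Y_{k-1})Z^l+\Os(\rho).
\end{aligned}
\end{equation}
Since $H$ is symmetric, replacing $Y_{k-1}$ by $Y_k$ in \eqref{eq:Tk} changes $T_k$ by at most
\[
\E\Big[\Os(\rho\sqrt h)\Big(h\sum_\mu|HB_\mu|+\rho\sqrt h\,|H|\Big)\Big],
\]
which is negligible by Lemma \ref{lem:hess}. By the same lemma, $h^2B_\mu^\T HB_\nu$ is a function of $Y_k$ bounded by $C\kappa^{-1}h\wt{Y_k}^2e_k(Y_k)$. After conditioning on $Y_k$, we may therefore replace $\Sigma_{\mu\nu}$ by its mean with a negligible error. It remains to prove that $h^2\E[B_\nu^\T HB_{ij}]$ is negligible for all $\nu$ and all $i<j$.

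\medskip\noindent\textbf{Step 2 (Rotating the increment).}
Let $\mathcal R=Z^i\partial_{Z^j}-Z^j\partial_{Z^i}$. Combining \eqref{eq:dZ} with \eqref{eq:shift}, we find
\[
\partial_{Z^j}Y_k=\sqrt hV_j+\frac h2\sum_lB_{jl}Z^l+h\sum_\mu B_\mu\,\partial_{Z^j}a^\mu+\Os(\rho\sqrt h).
\]
Consequently,
\[
\mathcal RY_k=\sqrt h\,(Z^iV_j-Z^jV_i)+h\sum_\mu m^\mu B_\mu+\Os(\rho\sqrt h).
\]
The $m^\mu$ are quadratic forms in the Gaussian vector $(Z,\partial_Za)$, so they are weights. Since $\partial_Za$ is centred and independent of $Z$,
\[
\sum_\mu(\E m^\mu)B_\mu=\tfrac12B_{ji}-\tfrac12B_{ij}=-B_{ij}.
\]
Thus $\E[\mathcal RY_k\mid Y_k]=w-hB_{ij}$, where
\[
w=\sqrt h\,(\bar Z^i_kV_j-\bar Z^j_kV_i)+h\sum_\mu\bar m^\mu_kB_\mu+\Os(\rho\sqrt h).
\]

\medskip\noindent\textbf{Step 3 (The product bound).}
Let $\psi=B_\nu\cdot\nabla u_k$, so that $\nabla\psi=HB_\nu+(DB_\nu)^\T\nabla u_k$. The law of $Z$ is rotation invariant, and therefore
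\[
0=\E\big[\mathcal R\big(\psi(Y_k)\big)\big]=\E\big[\nabla\psi(Y_k)\cdot(w-hB_{ij})\big].
\]
Multiplying by $h$ and rearranging gives the key identity
\begin{equation}\label{eq:key}
h^2\,\E[B_\nu^\T HB_{ij}]=h\,\E[B_\nu^\T Hw]+h\,\E\big[\nabla u_k\cdot(DB_\nu)(w-hB_{ij})\big].
\end{equation}
We bound the three parts of the first term on the right by Lemma \ref{lem:hess}. For the first two parts, we use
\[
h^{3/2}|B_\nu^\T HV_l|+h^2|B_\nu^\T HB_\mu|\le C\kappa^{-1}h\wt{Y_k}^2e_k(Y_k).
\]
They contribute at most $C\kappa^{-1}h\norm{e_k(Y_k)}_2\,\iota_k$. For the third part, we use $h|HB_\nu|\le C\kappa^{-1}\wt{Y_k}e_k(Y_k)$. It contributes at most $C\kappa^{-1}\rho\sqrt h\,\norm{e_k(Y_k)}_2$.

In the second term of \eqref{eq:key}, we have
\[
h|DB_\nu|\le C\rho,\qquad |\nabla u_k|\le Ce_k/\sqrt h,\qquad \norm{w-hB_{ij}}_2\le C\sqrt h\,(\iota_k+\sqrt h).
\]
Both terms are therefore negligible, and so is $T_k$.

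\medskip\noindent\textbf{Step 4 (Summation).}
By the Cauchy--Schwarz inequality and Lemmas \ref{lem:ent} and \ref{lem:energy},
\[
\Big|\frac d{d\tau}\E\varphi(Y_n)\Big|\le|T_n|+\frac{C\rho}\kappa\Big(\sum_{k<n}\norm{e_k(Y_k)}_2^2\Big)^{\frac12}\Big(\sum_{k=1}^{n-1}(h+\iota_k^2)\Big)^{\frac12}\le\frac{C\rho\Lambda}\kappa\norm{\nabla\varphi}_{L^2(P_\tau)}.
\]
Since $\int_0^1\kappa^{-1}d\tau=\pi$, Lemma \ref{lem:BB} gives $\mathcal W_2(P_0,P_1)\le C\rho\Lambda$. Together with \eqref{eq:ends}, this proves the theorem.\qed

\section{Root Mean Squared Error Analysis}\label{sec:rmse}

\subsection{Variance of the antithetic corrections}
Let $h_\ell=2^{-\ell}$. For $\ell\ge1$, take the antithetic triple with fine step $h_\ell$ and set
\[
\Delta_\ell(x)=\tfrac12f(x,\zeta^f)+\tfrac12f(x,\zeta^a)-f(x,\zeta^c).
\]
Also set $\Delta_0(x)=f(x,\zeta_{h_0})$. By Lemma \ref{lem:strong}, for $\ell\ge1$,
\begin{equation}\label{eq:env}
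\sup_{x\in\X}|\Delta_\ell(x)|\le\Psi_\ell:=L_f\big(|\zeta^f-\zeta^c|+|\zeta^a-\zeta^c|\big)=\Os(\sqrt{h_\ell}).
\end{equation}
For a semiconvex cost the correction is almost nonnegative. Its size is then controlled by its mean, which is a difference of two biases.

\begin{theorem}[Variance]\label{thm:var}
Suppose Assumptions \ref{as:sde} and \ref{as:cost} hold. Then, for every $\eta>0$ and $\ell\ge1$,
\[
\sup_{x\in\X}\E[\Delta_\ell(x)^2]\le Ch_\ell^{1+\gamma/2-\eta}.
\]
\end{theorem}
\begin{proof}
Fix $x$ and write $h=h_\ell$. Let $\Delta$ be the correction formed with $\varphi_1$ or $\varphi_2$ in place of $f(x,\cdot)$. Semiconvexity and the Lipschitz bound give
\[
\Delta\ge-\Xi,\qquad \Xi:=\frac{L_f}8|\zeta^f-\zeta^a|^2+L_f\Big|\frac{\zeta^f+\zeta^a}2-\zeta^c\Big| .
\]
By Lemma \ref{lem:strong}, $\E\Xi\le C\rho$. Since $\zeta^f$ and $\zeta^a$ have the same law, Theorem \ref{thm:W} gives $\E\Delta\le L_f\mathcal W_2(\zeta_h,\zeta_{2h})\le C\rho h^{-\eta/2}$. Hence
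\[
\E|\Delta|\le\E\Delta+2\E\Xi\le C\rho h^{-\eta/2},
\]
and the same bound follows for $\E|\Delta_\ell(x)|$. With $t=h^{(1-\eta)/2}$, the bound \eqref{eq:env} now yields
\[
\E[\Delta_\ell(x)^2]\le t\,\E|\Delta_\ell(x)|+\E[\Psi_\ell^2\mathbf 1_{\Psi_\ell>t}]\le Ch^{1+\gamma/2-\eta}+Ch^2.\qedhere
\]
\end{proof}

\subsection{Multilevel Monte Carlo SAA}
The antithetic MLMC-SAA problem is
\[
\hat{\mathfrak p}^{*,L}=\min_{x\in\X}\Big\{F_L(x):=\sum_{\ell=0}^L\E_{N_\ell}\Delta_\ell(x)\Big\}.
\]
As in \cite{SC}, we measure its sampling cost by $\sum_\ell N_\ell/h_\ell$. The complexity theorems of \cite{SC} need a variance bound with the supremum inside the expectation. For antithetic corrections, such a bound can fail for every $\beta>1$ (section \ref{sec:sharpvar}). The next proof uses only Theorem \ref{thm:var} and the envelope \eqref{eq:env}.

\begin{theorem}[Computational complexity]\label{thm:cost}
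Suppose Assumptions \ref{as:sde} and \ref{as:cost} hold, and let $0<\epsilon<1$. Let $L$ be the least integer with $h_L^{1/2+\gamma/4}\le\epsilon$, and take $N_\ell=\lceil d\epsilon^{-2}h_\ell^{1+\gamma/16}\rceil$. Then
\[
\Big\lVert\sup_{x\in\X}|F_L(x)-F(x)|\Big\rVert_2\le C\epsilon\qquad\text{and}\qquad\sum_{\ell=0}^L\frac{N_\ell}{h_\ell}\le Cd\epsilon^{-2}.
\]
\end{theorem}
\begin{proof}
We have $\E F_L(x)=\E f(x,\zeta_{h_L})$, so Theorem \ref{thm:W} gives $\sup_x|\E F_L(x)-F(x)|\le C\epsilon$. It remains to sum the errors
\[
\mathcal E_\ell=\Big\lVert\sup_x|\E_{N_\ell}\Delta_\ell(x)-\E\Delta_\ell(x)|\Big\rVert_2 .
\]
Fix $x_0\in\X$. The variance of $\Delta_0(x_0)$ is bounded, and Lemma \ref{lem:emp}(b) applies to $\Delta_0(x)-\Delta_0(x_0)$ with envelope $L_f\mathcal D$. Hence $\mathcal E_0\le C\sqrt{d/N_0}\le C\epsilon$.

For $\ell\ge1$, write $h=h_\ell$, $N=N_\ell$, $\lambda=d\log(e/h)$ and $t=h^{1/2-\gamma/16}$. Choose an $h$-net $\{x_j\}$ of $\X$ with at most $e^{C\lambda}$ points, and let $\Delta'_j$ be $\Delta_\ell(x_j)$ clipped to $[-t,t]$. By Theorem \ref{thm:var} and Lemma \ref{lem:emp}(a), the class $\{\Delta_j'\}$ contributes at most
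\begin{equation}\label{eq:bern}
C\big(\sqrt{h^{1+\gamma/4}\lambda/N}+t\lambda/N\big).
\end{equation}
The remainders $\Delta_\ell(x)-\Delta_j'$, for $|x-x_j|\le h$, have envelope $2L_fh+(\Psi_\ell-t)_+=\Os(h)$. They are $2L_f$-Lipschitz in $x$, so their covering numbers satisfy $\log(2Q(v))\le C\lambda+Cd\log(1+1/v)$. Thus
\[
\int_0^\sigma\sqrt{\log(2Q(v))}\,dv\le C(\sigma+h)\sqrt\lambda\qquad\text{for all }\sigma\ge0 .
\]
By Lemma \ref{lem:emp}(b), the remainders contribute at most $Ch\sqrt{\lambda/N}$, which is dominated by \eqref{eq:bern}.

The choice of $L$ gives $\epsilon\le2h^{1/2+\gamma/4}$ on every level. Inserting the value of $N$, we get
\[
\mathcal E_\ell\le C\big(\epsilon h^{3\gamma/32}+\epsilon^2h^{-1/2-\gamma/8}\big)\log(e/h)\le C\epsilon\,h^{3\gamma/32}\log(e/h).
\]
These bounds sum to at most $C\epsilon$. Finally, the cost is at most $d\epsilon^{-2}\sum_\ell h_\ell^{\gamma/16}+2/h_L$, and $1/h_L\le4\epsilon^{-2}$.
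\end{proof}

\subsection{Optimal value and optimal gap}
Let $\hat x_L$ be a measurable minimizer of $F_L$. The optimality gap of a decision $x$ is $\mathfrak G(x)=F(x)-\mathfrak p^*$, and its multilevel estimator is $\hat{\mathfrak G}^L(x)=F_L(x)-\hat{\mathfrak p}^{*,L}$.

\begin{corollary}
Under Assumptions \ref{as:sde} and \ref{as:cost}, a sampling cost of $\mathcal O(d\epsilon^{-2})$ suffices for
\[
\norm{\hat{\mathfrak p}^{*,L}-\mathfrak p^*}_2\le\epsilon,\qquad \norm{\mathfrak G(\hat x_L)}_2\le\epsilon,\qquad \Big\lVert\sup_{x\in\X}|\hat{\mathfrak G}^L(x)-\mathfrak G(x)|\Big\rVert_2\le\epsilon .
\]
\end{corollary}
\begin{proof}
Each of the three random errors is at most $2\sup_x|F_L(x)-F(x)|$. Apply Theorem \ref{thm:cost} with a small constant multiple of $\epsilon$.
\end{proof}

\section{Illustrations}\label{sec:examples}
In all three examples the state is $(y_1,y_2)\in\R^2$, the process starts at the origin, and $h$ is small.

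\subsection{The optimizer selects the degenerate portfolio}
Let $dX^1=dW$ and $dX^2=\cos X^1\,dW-\frac12\sin X^1\,dt$, so that $X^2=\sin W$. For $\theta\ge1/2$, minimize the $\mathrm{CVaR}_\theta$ of the loss $\sin X_1^1-xX_1^2$ over $x\in[0,1]$. The optimal value is $0$, attained at $x=1$. There the loss vanishes identically, so the kink condition of \cite{GS} fails precisely at the optimum.

This has a real effect on the Euler scheme, as in the circle example of \cite[Example 1.7]{FL}. By Taylor's formula, the Euler loss equals $U_x+\Os(h)$, where
\[
U_x=(1-x)\sin W_1+xR,\qquad R=-\frac h2\sum_k\sin(W_{(k-1)h})\big((Z_k)^2-1\big).
\]
We have $\E R^2\asymp h$ and $R=\Os(\sqrt h)$. Two Gaussian integrations by parts in each $Z_k$ give $\E[R\sin W_1]=\mathcal O(h)$. Hence $\norm{U_x}_2\asymp\norm{U_x}_4\asymp1-x+\sqrt h$, uniformly in $x$. Since $U_x$ is centred,
\[
\mathrm{CVaR}_\theta(U_x)\ge\mathrm{CVaR}_{1/2}(U_x)=\min_t\E|U_x-t|\ge\tfrac12\E|U_x|\ge\frac{\norm{U_x}_2^3}{2\norm{U_x}_4^2}\ge c\sqrt h .
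\]
So the Euler optimal value has bias at least $c\sqrt h$, although the coefficients are smooth and bounded. Theorem \ref{thm:W} does not extend to the Euler scheme.

\subsection{Sharpness of the bias exponent}
Given $h$, take $b=0$, $V_1=(1,0)$ and
\[
V_2=\big(0,\rho\cos(y_1/\sqrt h)\big),\qquad V_3=\big(0,\rho\sin(y_1/\sqrt h)\big).
\]
Assumption \ref{as:sde} holds with $K=2$ for every $h$. The second coordinate of $\zeta$ is exactly $\mathcal N(0,\rho^2)$. Given $W^1$, the second coordinate of $\zeta_h$ is centred Gaussian with variance $\rho^2h\sum_k\big(1+(Z_k^1)^2/4\big)$. By the law of large numbers, the bias for the convex cost $(y_2)_+$ is asymptotic to
\[
\frac{\sqrt5/2-1}{\sqrt{2\pi}}\;h^{(1+\gamma)/2}.
\]
Thus no bound that is uniform over the class of Assumption \ref{as:sde}, as that of Theorem \ref{thm:W} is, can have an exponent above $(1+\gamma)/2$.

\subsection{Sharpness of the variance exponent for $\gamma=1$}\label{sec:sharpvar}
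Consider the Clark--Cameron equation $dX^1=dW^1$, $dX^2=X^1dW^2$, with coarse step $h$. The second coordinates satisfy $\zeta_2^f=\zeta_2^c+R$ and $\zeta_2^a=\zeta_2^c-R$ \cite[Section 3]{GS}. Given the coarse increments, $R$ is centred Gaussian with variance $\frac{h^2}{16}\sum_k|Z_k|^2$. This variance is at least $h/16$ outside an event of probability $\mathcal O(h)$. Given $W^1$, the variable $\zeta_2^c$ is centred Gaussian with a variance whose mean is at most $1$, so $\Prob(|\zeta_2^c|\le\sqrt h)\ge c\sqrt h$.

For the cost $|y_2|$, the correction is $(|R|-|\zeta_2^c|)_+$. It therefore exceeds $\sqrt h$ with probability at least $c\sqrt h$, and its second moment is at least $ch^{3/2}$. This matches Theorem \ref{thm:var}.

For the cost $(y_2-x)_+$ with $x\in[-1,1]$, the choice $x=\zeta_2^c$ gives the correction $|R|/2$ whenever $|\zeta_2^c|\le1$. Hence $\E\sup_x\Delta_\ell(x)^2\ge ch$, and the supremum in Theorem \ref{thm:var} cannot be moved inside the expectation.

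\section{Discussion and Conclusion}
Under Assumptions \ref{as:sde} and \ref{as:cost}, antithetic MLMC-SAA attains the $\mathcal O(d\epsilon^{-2})$ sampling bound of unbiased SAA using Brownian increments alone. No condition on the law of the loss has to be checked, at the optimum or elsewhere. Nondegeneracy is replaced by a fact that holds for every equation in the class: after a negligible perturbation, the entropy of the state can grow by only $\mathcal O(\log(1/h))$. The constants depend on the coefficients only through $K,\gamma,s,q$. Hence Theorems \ref{thm:W} and \ref{thm:var} also hold uniformly when the coefficients depend on the decision and share these parameters.

Some limitations remain. Theorem \ref{thm:W} concerns the terminal law and not the law of the path. Theorem \ref{thm:cost} counts the cost of sampling and not that of minimizing $F_L$, which need not be convex. We do not know whether the loss $\Lambda$ can be removed under Assumption \ref{as:sde}, or whether the variance exponent $1+\gamma/2$ is optimal for $\gamma<1$.

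\appendix
\section{Appendix}\label{app}
Here $b,V_i,\Gamma_{ij},B_{ij}$ are the original coefficients.

\begin{proof}[Proof (Lemma \ref{lem:stab})]
Let $r\ge2$. Suppose that $D_0=0$ and $D_k=D_{k-1}+Q_k+R_k$, where the $R_k$ are martingale differences and
\[
h^{-1}\norm{Q_k}_r+h^{-1/2}\norm{R_k}_r\le C(\norm{D_{k-1}}_r+\varepsilon).
\]
The inequalities of Burkholder and Minkowski give $\norm{D_k}_r^2\le Ch\sum_{j<k}(\norm{D_j}_r+\varepsilon)^2$. Gronwall's lemma then gives $\norm{D_k}_r\le C\varepsilon$.

All coefficients have linear growth, so this applies to $D_k=U_k-y_0$ with $1$ in place of $\varepsilon$. It also applies to $D_k=U_k-U_k'$. Indeed, $b$ and $V_i$ are Lipschitz, the terms containing $V_i$ or $\Gamma_{ij}$ are martingale differences, and
\[
\sqrt h\,|\Gamma_{ij}(y)-\Gamma_{ij}(y')|\le C(\rho+|y-y'|).
\]
The last bound follows by treating $|y-y'|\le\sqrt h$ and $|y-y'|>\sqrt h$ separately.
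\end{proof}

\begin{proof}[Proof (Lemma \ref{lem:strong})]
Suppose that $y=\Os(1)$, $w=\Os(\sqrt h)$ and $y'=y+\sum_iV_i(y)w^i+\Os(h)$. Assumption \ref{as:sde} gives, for $\phi\in\{b,V_1,\dots,V_q\}$,
\begin{equation}\label{eq:taylor}
\phi(y')=\phi(y)+\sum_iD\phi(y)V_i(y)w^i+\Os(\rho),\qquad \Gamma_{ij}(y')=\Gamma_{ij}(y)+\Os(\rho/\sqrt h).
\end{equation}
Apply this with $y=X_{(k-1)h}$, $y'=X_t$ and $w=W_t-W_{(k-1)h}$, and insert the result in \eqref{eq:sde}. Over the step, $\int w^i\,dW^j=\frac h2(Z^iZ^j-\delta_{ij})+hA^{ij}$. The term $\int Db\,V_iw^i\,dt$ is a martingale difference of size $\Os(h^{3/2})$. Hence $(X_{kh})$ follows $(Z,A)$ with defect $\rho$.

Let $U^f,U^a,U^c$ be the three schemes at the coarse times, and let $w,w'$ be the two fine increments in a coarse step. Apply \eqref{eq:taylor} with $y'$ the state after the first fine step. This shows that $U^f$ follows $(Z,a)$ with defect $\rho$, where
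\[
a^{ij}=\frac{w^iw'^j-w^jw'^i}{2h}.
\]
Exchanging $w$ and $w'$ shows that $U^a$ follows $(Z,-a)$ with defect $\rho$. The area terms are martingale differences of size $\Os(h)$, so both sequences follow $(Z,0)$ with defect $\sqrt h$. Lemma \ref{lem:stab} gives $U^f_k-U^c_k=\Os(\sqrt h)$ and $U^a_k-U^c_k=\Os(\sqrt h)$.

Put $\bar U=\frac12(U^f+U^a)$. For $\phi\in\{b,V_1,\dots,V_q\}$, the linear terms of the Taylor expansions at $\bar U_k$ cancel, so
\[
\tfrac12\phi(U^f_k)+\tfrac12\phi(U^a_k)-\phi(\bar U_k)=\Os(\rho).
\]
The values of $\Gamma_{ij}$ at $U_k^f$, $U_k^a$ and $\bar U_k$ differ by $\Os(\rho/\sqrt h)$. In particular, the two opposite area terms average to a martingale difference of size $\Os(\sqrt h\rho)$. So $\bar U$ follows $(Z,0)$ with defect $\rho$, and Lemma \ref{lem:stab} gives $\bar U_n-U_n^c=\Os(\rho)$.
\end{proof}
\end{document}
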